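# Lifting Conjugation-Invariant Random Walks: A Double Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Lovász and Pak showed that if a random walk on a finite group $G$ has a lifting with mixing time $\widehat{\mathcal H}$, then its own mixing time is $\mathcal H=O(\widehat{\mathcal H}^2\log|G|)$. We improve this for walks whose step distribution is invariant under conjugation, and so for all walks on abelian groups. For these walks we prove $\mathcal H=O(\widehat{\mathcal H}^8\log\log|G|)$ and $\mathcal H=O(\widehat{\mathcal H}^2\sqrt{\log|G|})$.

The first bound comes from a comparison theorem with no dependence on the group. Replacing the step of a lazy conjugation-invariant walk by a conjugation-invariant product of $\ell$ arbitrarily dependent steps increases the rate of entropy contraction by a factor of at most $O(\ell^8)$.

The double logarithm cannot be removed, even if we are free to choose the step distribution. For every $\Delta\ge2$ we give abelian Cayley graphs of diameter $\Delta$ on which every distribution on the generators has mixing time $\Omega(\Delta^2\log\log|G|)$.

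## 1 Introduction

A Markov chain is *lifted* by splitting its states into several copies, while keeping the stationary flow between the original states. Chen, Lovász and Pak [2] proved that the best mixing time of a lifting is determined, up to a constant factor, by a multicommodity flow problem. For a random walk on a group $G$, their bound on the possible gain reads

$$\mathcal H=O\big(\widehat{\mathcal H}^{\,2}\log|G|\big),\tag{1}$$

where $\mathcal H$ and $\widehat{\mathcal H}$ are the mixing times of the walk and of the lifting. They deduced that a Cayley graph of diameter $\Delta$ always carries a walk with $\mathcal H=O(\Delta^2\log|G|)$, a result found independently by Fill.

They also showed that a factor of $\log\log|G|$ is needed in (1), and asked whether the full logarithm is ever needed in the corresponding bound for general chains. Their example is a walk generated by a conjugacy class of the symmetric group. Here is an abelian version.

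**Example 1.1** Let $G=\mathbb Z_2^n$ with $n$ even. In one step, choose half of the coordinates at random and add uniform bits to them. After $t$ steps about $n2^{-t}$ coordinates are still untouched, and the mixing time is $\Theta(\log n)$. Two *dependent* steps, using complementary halves, give an exactly uniform element. A lifting can remember the half it used, and can mix in bounded time.

In this paper we study the class to which these examples belong: walks whose step distribution is invariant under conjugation. We show that in this class the mixing time is at most $\log\log|G|$ times a fixed power of $\widehat{\mathcal H}$. We make no assumption on the structure of the group, its diameter or the number of generators, and the walk need not be reversible.

A fast lifting provides a short sequence of dependent steps with uniform product. We would like to conclude that each independent step removes a fixed fraction of the missing entropy. The standard path argument [4] does this for variance, by the triangle inequality in $\ell^2$. For entropy the corresponding inequality is false.

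**Example 1.2** Let $Y\in\mathbb Z_3^n$ have independent coordinates, equal to $1$ with probability $1/\log n$ and to $0$ otherwise. Let $s$ be an independent random unit vector. Adding $s$ to $Y$ increases the entropy by only $O(\log\log n)$, because the new $1$ is usually hidden among the old ones. Adding $s+s$ usually creates a $2$, which reveals $s$, and the entropy increases by $(1-o(1))\log n$.

Thus a distribution that is hardly affected by one step may be strongly affected by two dependent steps. We get around this by constructing from it a different distribution, which withstands the dependent pair. This gives a path comparison theorem for entropy contraction (Theorem 3.2).

The closest earlier results that we know are the comparison theorems for modified log-Sobolev constants of Tikhomirov and Youssef [11] and of Salez, Tikhomirov and Youssef [10]. They apply to general reversible chains, but lose the logarithm of the inverse of the smallest transition probability. On a Cayley graph of diameter $\Delta$ this loss is $\Omega(\log|G|/\Delta)$. The diameter bounds that follow from non-negative curvature [8] lose the inverse of that probability itself. For conjugacy classes in simple groups of Lie type, Larsen and Tiep [7] use characters to prove the stronger bound $O(\Delta)$ on the mixing time. We know of no earlier bound polynomial in $\widehat{\mathcal H}$ and $\log\log|G|$ that covers all abelian walks.

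Our construction uses the channel transform underlying Arıkan's polar codes [1]. It is related to the "sums and fibres" of Gowers, Green, Manners and Tao [5]. The main estimate uses the copy argument of Zhang and Yeung [12].

The lower bounds on $\widehat{\mathcal H}$ are stated formally and proved in section 3, after preliminaries on flows and entropy. Section 4 treats the choice of the step distribution and gives the example.

## 2 Preliminaries

Throughout, $G$ is a finite group with identity $e$ and $|G|\ge16$, and $U$ is the uniform distribution on $G$. Logarithms are natural and implied constants are absolute. We often identify a random element with its law.

A random element is *central* if its law is invariant under conjugation. A random tuple is central if its law is invariant under simultaneous conjugation. Under convolution, a central law commutes with every law.

### 2.1 Mixing times and flows

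Let $Q$ be a distribution whose support generates $G$, and let $M$ be the walk that moves from $x$ to $xs$ with probability $Q(s)$. A *lifting* of $M$ is a finite irreducible chain, with a map from its states onto $G$, such that the image of a stationary transition is distributed as a stationary transition of $M$.

As in [2], the *mixing time* $\mathcal H$ of a chain is the expected length of an optimal stopping rule that produces the stationary distribution from the worst starting state.

Write $\mu=(\delta_e+Q)/2$ for the lazy step. Let $t_{\rm mix}(\mu)$ be the first $t$ with $\|\mu^{*t}-U\|\le1/4$, where $\|\cdot\|$ is total variation distance. We use the following fact:

$$0\le\nu\le U\ \text{ and }\ \nu(G)\ge3/4\quad\Longrightarrow\quad\nu*\nu\ge U/2.\tag{2}$$

Indeed, if $\nu=U-\eta$, then $\nu*\nu=(1-2\eta(G))U+\eta*\eta$.

Taking $\nu=\min(\mu^{*t},U)$ with $t=t_{\rm mix}(\mu)$ gives $\mu^{*2t}\ge U/2$. So after each round of $2t$ lazy steps we can stop at a uniform element with probability $1/2$. Hence

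$$\mathcal H\le4\,t_{\rm mix}(\mu).\tag{3}$$

Consider a weighted family of directed paths, with total weight $|G|^{-2}$ from each node to each node. Its *congestion* is the least $K$ such that every edge $(x,xs)$ carries weight at most $KQ(s)/|G|$. Its *local cost* is the largest mean length of the paths with a given first node, or with a given last node. The *flow parameter* $\mathcal C$ is the least number that bounds both the congestion and the local cost of some such family. Theorem 3.2 of [2] states that

$$\tfrac12\mathcal C\le\inf\widehat{\mathcal H}\le144\,\mathcal C,\tag{4}$$

where the infimum is over all liftings.

A *$\mu$-word* of length $\ell$ is a random tuple $(s_1,\dots,s_\ell)$, with arbitrary dependence, such that

$$\frac1\ell\sum_{i=1}^\ell\mathrm{Prob}(s_i=x)\le2\mu(x)\qquad\text{for all }x\in G.$$

Since $\mu(e)\ge1/2$, the condition at $x=e$ always holds.

**Lemma 2.1** *If $M$ has a lifting with mixing time $\widehat{\mathcal H}$, then there is a $\mu$-word of length at most $16\widehat{\mathcal H}$ whose product is uniform.*

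**Proof.** Pick a path from an optimal family according to its weight, and read off its steps. The product is uniform, and the expected number of occurrences of $s$ is at most $\mathcal CQ(s)$. So the expected length is at most $\mathcal C$. In particular $\mathcal C\ge1/2$.

Let $\nu(x)$ be the probability that the word has product $x$ and length at most $4\mathcal C$. Then (2) applies to $\nu$. Concatenate two independent words. Reject the result if either has length more than $4\mathcal C$. Otherwise accept it with probability $1/(2|G|(\nu*\nu)(x))$, where $x$ is its product.

We accept with probability $1/2$. Given acceptance, the product is uniform, and the expected number of occurrences of $s$ is at most $4\mathcal CQ(s)$. Padding with identities to length $\lfloor8\mathcal C\rfloor\ge4\mathcal C$ gives a $\mu$-word. Now use (4). □

### 2.2 Entropy

We write $\mathsf H$ for Shannon entropy and $I$ for mutual information. The *deficiency* of a random element $Y$ is $D(Y)=\log|G|-\mathsf H(Y)$. For $a$ independent of $Y$, put

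$$h_Y(a)=\mathsf H(aY)-\mathsf H(Y)=I(a;aY).$$

This is a non-negative concave function of the law of $a$. Consequently, for laws $\nu$ and $\nu'$,

$$\nu'\le2\nu\quad\Longrightarrow\quad h_Y(\nu')\le2h_Y(\nu).\tag{5}$$

The *entropy contraction rate* of a central element $a$ is

$$\kappa(a)=\inf_{Y:\,D(Y)>0}\frac{h_Y(a)}{D(Y)}.$$

Thus $D(aY)\le(1-\kappa(a))D(Y)$ for all $Y$, and $0\le\kappa(a)\le\kappa(U)=1$.

**Lemma 2.2** *The function $\kappa$ is concave on central laws. For central $a$ with law $\nu$, we have $\kappa(a^{-1})=\kappa(a)$ and*

$$1-(1-\kappa(\nu))^k\le\kappa(\nu^{*k})\le k\,\kappa(\nu).$$

**Proof.** An infimum of concave functions is concave. We have $D(a^{-1}Y)=D(Y^{-1}a)=D(aY^{-1})$, which gives the claim about inverses. The lower bound follows by iterating the definition.

For the upper bound, let $a'$ be central and independent of $(a,Y)$. Then

$$h_{a'Y}(a)=I(a;aYa')\le I(a;aY)=h_Y(a).\tag{6}$$

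This is the inequality of Kaimanovich and Vershik [6]. Summing it over the steps gives $h_Y(\nu^{*k})\le kh_Y(\nu)$. □

The next inequality is the one on which [12] is based.

**Lemma 2.3** *If $A$ and $B$ are conditionally independent given $(C_1,C_2)$, then*

$$I(A;B)\ge I(C_1;C_2)-I(C_1;C_2\mid A)-I(C_1;C_2\mid B).$$

**Proof.** We start from the identity

$$I(C_1;C_2)-I(C_1;C_2\mid A)=I(A;C_1)+I(A;C_2)-I(A;C_1,C_2).$$

We have $I(A;C_j)\le I(A;B)+I(A;C_j\mid B)$. By the hypothesis, $I(A;C_1,C_2)=I(A;B)+I(A;C_1,C_2\mid B)$. So the right hand side is at most $I(A;B)$ plus the same expression conditioned on $B$. By the conditional form of the identity, that expression is at most $I(C_1;C_2\mid B)$. □

### 2.3 Channels

A *channel* $W$ assigns to each input $x$ a random output $W(x)$, which we call an *observation at $x$*. Each observation uses fresh randomness. All outputs below are discrete and have finite entropy.

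A channel with inputs in $G$ is *symmetric* if for all $y,z\in G$ there is a permutation $\sigma_{y,z}$ of the outputs such that $\sigma_{y,z}W(x)$ has the law of $W(yxz)$, for every $x$. So we can translate an observation without knowing its input. For a random element $a$, put $I_a(W)=I(a;W(a))$.

**Lemma 2.4** (a) *If $W$ is symmetric and $a$ is central, then $I_a(W)\ge\kappa(a)I_U(W)$.*

(b) *For every random element $Y$ there is a symmetric channel $W$, with finitely many outputs, such that $I_a(W)=h_Y(a)$ for every central $a$. In particular, $I_U(W)=D(Y)$.*

**Proof.** (a) Let $u$ be uniform and independent of $a$. Put $x=ua$ and $O=W(x)$. By symmetry,

$$I_U(W)=I(u,a;O)=I(u;O)+I(a;O\mid u)=I(u;O)+I_a(W).$$

Now $u=xa^{-1}$, and $a$ is independent of $(x,O)$. The quantities $I(x;O)$ and $I(u;O)$ are the mean deficiencies of $x$ and $u$ given $O$. Hence $I(u;O)\le(1-\kappa(a))I_U(W)$.

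(b) Let $W(x)=(u,v,uxvY)$, where $u,v$ are uniform and $u,v,Y$ are independent. The maps $\sigma_{y,z}(u,v,w)=(uy^{-1},z^{-1}v,w)$ show that $W$ is symmetric. Given $u$ and $v$, the element $uavY=uv(v^{-1}av)Y$ has entropy $\mathsf H(aY)$. Given $a$ as well, it has entropy $\mathsf H(Y)$. □

### 2.4 Batches

A *batch* $W^\lambda(x)$ of *size* $\lambda$ is a list of independent observations at $x$, whose number is Poisson with mean $\lambda$. Independent batches of sizes $\lambda$ and $\lambda'$ at the same input are equivalent to one of size $\lambda+\lambda'$: we can concatenate them, or split the large one at random. If $W$ is symmetric, then so is $W^\lambda$.

The information shared by two batches depends on the channel in a complicated way. Its integral over all sizes does not. Put $\phi(t)=t\log t$, with $\phi(0)=0$.

**Lemma 2.5** *Let $W$ be any channel with finitely many inputs and outputs, and let $x$ be a random input. For $\alpha,\beta>0$ and $\gamma\ge0$, put*

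$$R_\lambda(\alpha,\beta\mid\gamma)=I\big(W^{\alpha\lambda}(x);W^{\beta\lambda}(x)\mid W^{\gamma\lambda}(x)\big),$$

*where the three batches are independent given $x$. Then*

$$\int_0^\infty R_\lambda(\alpha,\beta\mid\gamma)\frac{d\lambda}{\lambda^2}=\big[\phi(\alpha+\beta+\gamma)+\phi(\gamma)-\phi(\alpha+\gamma)-\phi(\beta+\gamma)\big]\,I(x;W(x)).$$

**Proof.** Let $\Psi(\lambda)=I(x;W^\lambda(x))$. By conditional independence,

$$R_\lambda(\alpha,\beta\mid\gamma)=\Psi((\alpha+\gamma)\lambda)+\Psi((\beta+\gamma)\lambda)-\Psi(\gamma\lambda)-\Psi((\alpha+\beta+\gamma)\lambda).$$

Write this as $\sum_jc_j\Psi(t_j\lambda)$ with all $t_j>0$, and note that $\sum_jc_jt_j=0$. The function $f(\lambda)=\Psi(\lambda)/\lambda$ is continuous. It tends to $I(x;W(x))$ at $0$, and to $0$ at infinity, because $\Psi\le\mathsf H(x)$. By Frullani's formula, the integral equals

$$\sum_jc_jt_j\int_0^\infty\frac{f(t_j\lambda)-f(\lambda)}{\lambda}\,d\lambda=-I(x;W(x))\sum_jc_jt_j\log t_j.\qquad\square$$

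When $\gamma=0$ we write simply $R_\lambda(\alpha,\beta)$.

## 3 Lifting and Entropy Contraction

Our lower bounds for liftings are the following.

**Theorem 3.1** *Let $M$ be an irreducible random walk on $G$ whose step distribution is central. Then every lifting of $M$ satisfies*

$$\widehat{\mathcal H}\ge c\left(\frac{\mathcal H}{\log\log|G|}\right)^{1/8}\tag{7}$$

*and*

$$\widehat{\mathcal H}\ge c\,\frac{\sqrt{\mathcal H}}{(\log|G|)^{1/4}},\tag{8}$$

*where $c>0$ is an absolute constant.*

Inequality (8) has a short proof, given in section 3.3. Inequality (7) rests on the following comparison theorem.

**Theorem 3.2** *Let $\mu$ be a central law with $\mu(e)\ge1/2$. Let $g$ be the product of a $\mu$-word of length $\ell$, and assume that $g$ is central. Then*

$$\kappa(g)\le2^{17}\ell^8\,\kappa(\mu).$$

### 3.1 Two dependent steps

The main point is that if one step contracts entropy very little, then two dependent steps cannot contract it almost completely.

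**Lemma 3.3** *Let $(a,b)$ be a central pair in which $a$ and $b$ have the same law. If $\kappa(a)<1/64$, then $\kappa(a^{-1}b)\le19/20$.*

**Proof.** Put $g=a^{-1}b$. By Lemma 2.4(b), there is a symmetric channel $W$ with finitely many outputs such that

$$d:=I_U(W)>0,\qquad I_a(W)=I_b(W)\le d/64.$$

Let $R_\lambda$ be the quantity in Lemma 2.5 for $W$ with uniform input.

We also need the channel $P$ with input $(a,b)$ that tosses a fair coin, and outputs the coin together with $W(a)$ or $W(b)$ accordingly. Its mutual information with its input is $I_a(W)$. A batch $P^{2\lambda}(a,b)$ is equivalent to a pair of batches $(W^\lambda(a),W^\lambda(b))$. Let $R'_\lambda$ be the quantity in Lemma 2.5 for $P$.

Fix $\lambda>0$, and define a new channel by

$$V(x)=\big(W^\lambda(ux),\,W^\lambda(u)\big).$$

Here $u$ is a fresh uniform element, which is not part of the output. This channel is symmetric. Indeed, to pass from $x$ to $yxz$, translate the first batch on the right by $z$ and the second on the right by $y^{-1}$.

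Informally, $V$ retains what two batches have in common. We show that independent observations of $V$ share much of their information when the input is uniform, and little when the input is $g$. All our estimates hold for each $\lambda$, and we integrate at the end. In the first three steps, $x$ is uniform.

*Step 1: the information in $V$.* Write $V(x)=(A,B)$. The elements $x$, $u$ and $ux$ are pairwise independent. Therefore

$$I(x;A,B)=I(x;A\mid B)=I(A;x,B)=I(A;B\mid x).$$

Given $x$, the batch $A$ is a relabelled batch at $u$. So

$$I_U(V)=R_\lambda(1,1).\tag{9}$$

*Step 2: one observation of $V$ and one batch.* Let $C=(C_1,C_2)$ consist of two further batches of size $\lambda/2$ at $x$. We claim that

$$I(V(x);C)\ge R_\lambda(\tfrac12,\tfrac12)-2R_\lambda(\tfrac12,\tfrac12\mid1).\tag{10}$$

Draw $x'$ from the conditional law of $x$ given $C$, using fresh randomness. Put $B'=\sigma_{e,x'}B$, which is a batch at $ux'$. Since $A$, $B$ and $C$ are pairwise independent,

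$$I(A,B;C)=I(A;B,C)=I(A;B,C,x')\ge I(A;B').$$

Put $C'=\sigma_{u,e}C$. If $p(c\mid x)$ denotes the law of $C$ given $x$, then the joint law of $(x,C,x')$ is

$$\frac{p(c\mid x)\,p(c\mid x')}{|G|\sum_zp(c\mid z)}.$$

By symmetry, for each fixed $u$ the triple $(ux,C',ux')$ has this same law. Given $(u,x,C,x')$, the variables $A$ and $B'$ are independent batches at $ux$ and $ux'$.

It follows that $A$ and $B'$ are conditionally independent given $C'$. It also follows that each of the triples $(C_1',C_2',A)$ and $(C_1',C_2',B')$ is distributed as three batches, of sizes $\lambda/2$, $\lambda/2$ and $\lambda$, at a common uniform input. Lemma 2.3 now gives (10).

*Step 3: several observations of $V$.* Let $m=100$. Let $V_0,\dots,V_m$ be independent observations of $V$ at $x$, and put $\mathbf V=(V_1,\dots,V_m)$. For $1\le j\le m$, the chain rule and exchangeability give

$$I(V_j;C)\le I(V_j;V_1,\dots,V_{j-1},C)\le I(V_0;\mathbf V)+I(V_j;C\mid V_1,\dots,V_{j-1}).$$

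Averaging over $j$, we get $I(V_0;C)\le I(V_0;\mathbf V)+I(\mathbf V;C)/m$.

An observation $V(x)$ can be simulated from a batch $W^\lambda(x)$: draw $u$, translate the batch, and generate $W^\lambda(u)$. So $I(\mathbf V;C)\le R_\lambda(m,1)$ by data processing. With (10), this gives

$$I(V_0;\mathbf V)\ge R_\lambda(\tfrac12,\tfrac12)-2R_\lambda(\tfrac12,\tfrac12\mid1)-\tfrac1mR_\lambda(m,1).\tag{11}$$

*Step 4: the input $g$.* Let $Z_0,\dots,Z_m$ be independent observations of $V$ at $g$, and put $\mathbf Z=(Z_1,\dots,Z_m)$. Then

$$I_g(V)=I(Z_0;\mathbf Z)+I(g;Z_0\mid\mathbf Z).\tag{12}$$

For fixed $a$ and $b$, replacing $u$ by $ua$ shows that $V(a^{-1}b)$ has the law of $(W^\lambda(ub),W^\lambda(ua))$. It can therefore be simulated from $(W^\lambda(a),W^\lambda(b))$. Hence

$$I(Z_0;\mathbf Z)\le R'_\lambda(2,2m).\tag{13}$$

For the second term of (12), realize the uniform input as $x=zg$, where $z$ is uniform and independent of $g$. Then

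$$I(g;Z_0\mid\mathbf Z)=I(x;V_0\mid\mathbf V,z)\le I(x;V_0\mid\mathbf V)=I_U(V)-I(V_0;\mathbf V).\tag{14}$$

The first equality uses the symmetry of $V$. The other two relations hold because $V_0$ is independent of $(\mathbf V,z)$ given $x$.

*Step 5: integration.* Lemma 2.4(a) gives $\kappa(g)I_U(V)\le I_g(V)$. Combining this with (9) and (11)–(14), we obtain

$$(1-\kappa(g))R_\lambda(1,1)\ge R_\lambda(\tfrac12,\tfrac12)-2R_\lambda(\tfrac12,\tfrac12\mid1)-\tfrac1mR_\lambda(m,1)-R'_\lambda(2,2m).$$

Integrate against $d\lambda/\lambda^2$, and put $L=\phi(101)-\phi(100)<5.7$. Lemma 2.5 gives the following values.

| Integrand | Integral |
|---|---|
| $R_\lambda(1,1)$ | $2d\log2$ |
| $R_\lambda(\frac12,\frac12)$ | $d\log2$ |
| $R_\lambda(\frac12,\frac12\mid1)$ | $d\log(32/27)$ |
| $R_\lambda(m,1)$ | $Ld$ |
| $R'_\lambda(2,2m)$ | $2L\,I_a(W)\le Ld/32$ |

Dividing by $d$, we find

$$(1-\kappa(g))\,2\log2\ \ge\ \log\frac{729}{512}-L\left(\frac1{100}+\frac1{32}\right)\ >\ 0.35-0.24.$$

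So $1-\kappa(g)>1/20$. □

Conjugation invariance lets us turn this into a linear estimate.

**Lemma 3.4** *Let $(a,b)$ be a central pair in which $a$ and $b$ have the same law. Then $\kappa(a^{-1}b)\le256\,\kappa(a)$.*

**Proof.** We may assume that $\kappa(a)<1/256$. Fix $\delta$ with $\kappa(a)<\delta<1/256$, and let $k=\lceil3/(256\delta)\rceil$. Then $k\delta<1/64$.

Take independent copies $(a_i,b_i)$ of the pair, and put $A_k=a_1\cdots a_k$ and $B_k=b_1\cdots b_k$. These form a central pair with equal marginals, and $\kappa(A_k)<1/64$ by Lemma 2.2.

Let $\nu$ be the law of $a^{-1}b$. We have

$$A_k^{-1}B_k=\big(a_k^{-1}(A_{k-1}^{-1}B_{k-1})a_k\big)\,\big(a_k^{-1}b_k\big).$$

Since $A_{k-1}^{-1}B_{k-1}$ is central, the first factor has the law of $A_{k-1}^{-1}B_{k-1}$ and is independent of $(a_k,b_k)$. By induction, $A_k^{-1}B_k$ has law $\nu^{*k}$. Lemmas 2.2 and 3.3 give

$$e^{-k\kappa(\nu)}\ge1-\kappa(\nu^{*k})\ge1/20>e^{-3}.$$

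So $\kappa(\nu)\le3/k\le256\delta$. Let $\delta$ decrease to $\kappa(a)$. □

### 3.2 Long words

**Proof of Theorem 3.2.** Conjugate the whole word by an independent uniform element. Then pad it with identities to length $2^k$, where $\ell\le2^k<2\ell$. The result is a central $\mu$-word, and its product has the law of $g$.

For $0\le j\le k$, cut the word into consecutive blocks of length $2^j$. Let $g_j$ be the product of a uniformly chosen block, inverted with probability $1/2$. We claim that for $j<k$,

$$\kappa(g_{j+1})\le256\,\kappa(g_j).$$

Let $p$ and $q$ be the products of the two halves of a random block of length $2^{j+1}$. Choose $(a,b)$ uniformly among

$$(p^{-1},q),\qquad(q,p^{-1}),\qquad(q^{-1},p),\qquad(p,q^{-1}).$$

This is a central pair, and both $a$ and $b$ have the law of $g_j$. The corresponding values of $a^{-1}b$ are $pq$, $(pq)^{-1}$, $qp$ and $(qp)^{-1}$. The elements $pq$ and $qp$ have the same law, since they are central and always conjugate to each other. So $a^{-1}b$ has the law of $g_{j+1}$, and Lemma 3.4 proves the claim.

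Next let $s$ be a uniformly chosen letter of the word. Let $(a,b)$ be $(e,s)$ or $(s,e)$ with equal probability. Then $a^{-1}b$ has the law of $g_0$, and the common law of $a$ and $b$ is at most $2\mu$. By Lemma 3.4 and (5), $\kappa(g_0)\le512\,\kappa(\mu)$.

Finally, $\kappa(g)\le\kappa(g_k)$, because $\kappa$ is concave and invariant under inversion. Therefore

$$\kappa(g)\le256^k\cdot512\,\kappa(\mu)\le2^{17}\ell^8\kappa(\mu).\qquad\square$$

**Corollary 3.5** *Under the hypotheses of Theorem 3.2, let $\nu$ be the law of $g$. Then*

$$t_{\rm mix}(\mu)=O\big(\ell^8\,t_{\rm mix}(\nu)\log\log|G|\big).$$

**Proof.** We may assume that $\tau=t_{\rm mix}(\nu)$ is finite. By (2), $U\le2\nu^{*2\tau}$. So (5) and Lemma 2.2 give $\kappa(\nu)\ge1/(4\tau)$. Theorem 3.2 then gives $1/\kappa(\mu)=O(\ell^8\tau)$.

Now $D(\mu^{*t})\le e^{-t\kappa(\mu)}\log|G|$. This is at most $1/8$ once $t\ge\log(8\log|G|)/\kappa(\mu)$. By Pinsker's inequality, the total variation distance from $U$ is then at most $1/4$. □

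To prove (7), apply the corollary to the word of Lemma 2.1, for which $\nu=U$, and use (3).

### 3.3 The quadratic bound

**Lemma 3.6** *Let $\mu$ be a central law with $\mu(e)\ge1/2$. If some $\mu$-word of length $\ell$ has uniform product, then $t_{\rm mix}(\mu)=O(\ell^2\sqrt{\log|G|})$.*

**Proof.** Let $\mathbf s=(s_1,\dots,s_\ell)$ be the word. Put $N=\log|G|$ and $h_t=\mathsf H(\mu^{*(t+1)})-\mathsf H(\mu^{*t})$. By (6), $h_t$ is non-increasing, so $h_t\le N/t$.

Let $Y_1,\dots,Y_\ell$ have law $\mu^{*t}$ and be independent of each other and of $\mathbf s$. Put $Z=s_1Y_1\cdots s_\ell Y_\ell$. Since the $Y_i$ are central, the law of $Z$ given $\mathbf s$ is the translate of $\mu^{*\ell t}$ by $s_1\cdots s_\ell$. In particular $Z$ is uniform. By data processing, concavity and (5),

$$D(\mu^{*\ell t})=I(\mathbf s;Z)\le\sum_iI(s_i;s_iY_i)\le2\ell h_t\le\frac{2\ell N}t.$$

Take $t=\lceil\ell\sqrt N\rceil$. Then the deficiency is at most $2\sqrt N$ after $O(\ell^2\sqrt N)$ steps.

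It remains to show that the entropy grows by $\Omega(\ell^{-2})$ in every step before $t_{\rm mix}(\mu)$. Let $\rho=\mu^{*t}$, for arbitrary $t$, and write $s\rho$ for its left translate by $s$. The increment $h_t$ is the mean, over $s\sim\mu$, of the relative entropy of $s\rho$ with respect to $\mu*\rho$. So Pinsker's inequality gives

$$\mathsf E\|s\rho-\mu*\rho\|\le\sqrt{h_t/2}.$$

The term $s=e$ shows that $\|\rho-\mu*\rho\|\le2\sqrt{h_t/2}$. Hence

$$\|\rho-U\|\le\mathsf E\|\rho-s_1\cdots s_\ell\,\rho\|\le2\ell\,\mathsf E\|\rho-s\rho\|\le6\ell\sqrt{h_t/2}.$$

As long as $\|\rho-U\|>1/4$, we have $h_t>1/(288\ell^2)$. □

With Lemma 2.1 and (3), this proves (8) and completes the proof of Theorem 3.1.

## 4 An example: choosing the step distribution

Let $S$ generate $G$, and let $\Delta$ be the diameter of the directed Cayley graph. Theorem 4.4 of [2] gives a distribution on $S$ with $\mathcal H=O(\Delta^2\log|G|)$. For conjugation-invariant sets we can now say more.

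**Theorem 4.1** *If the generating set $S$ is closed under conjugation, then there is a distribution $Q$ on $S$ for which*

$$\mathcal H=O\Big(\min\big\{\Delta^8\log\log|G|,\ \Delta^2\sqrt{\log|G|}\big\}\Big).$$

*The corresponding walk has a lifting with $\widehat{\mathcal H}=O(\Delta)$.*

**Proof.** Choose a uniform element of $G$, and then a uniformly random shortest word for it. Let $Q(s)$ be proportional to the expected number of occurrences of $s$. Then $Q$ is central, and this expected number is at most $\Delta Q(s)$.

Following the random word from a uniform starting node defines a family of paths with congestion and local cost at most $\Delta$. By (4), there is a lifting with $\widehat{\mathcal H}=O(\Delta)$. Apply Theorem 3.1. □

Example 1.1 does not show that a factor depending on $|G|$ is needed here. If we use only two fixed complementary halves in that example, the walk mixes in bounded time. The following graphs allow no such choice.

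**Theorem 4.2** *Let $q\ge5$, and let $n\ge\max(q^{40},n_0)$, where $n_0$ is an absolute constant. Let $G=\mathbb Z_q^n$ and $S=\{-1,0,1\}^n$, so that $\Delta=\lfloor q/2\rfloor$. Then every distribution $Q$ on $S$ that defines an irreducible walk has*

$$\mathcal H=\Omega\big(\Delta^2\log\log|G|\big).$$

**Proof.** Each coordinate separately retains a bias for a long time, but $Q$ may correlate the coordinates. We remove most of the correlation by revealing a few coordinates of each step, as in [9].

Let $s\sim Q$, and put $r=\lceil\sqrt n\rceil$. For independent uniform indices $i,j_1,j_2,\dots$, the chain rule gives

$$\sum_{k=0}^{r-1}\mathsf E\,I(s_i;s_{j_{k+1}}\mid s_{j_1},\dots,s_{j_k})\le\log3.$$

So we can fix fewer than $r$ coordinates such that the list $J$ of their values satisfies

$$\frac1{n^2}\sum_{i,j}I(s_i;s_j\mid J)\le\frac{\log3}r.$$

Call $J$ the *label* of the step. It takes at most $3^r$ values. Let $\omega=\exp(2\pi\sqrt{-1}/q)$. By the inequalities of Pinsker and Jensen,

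$$\frac1{n^2}\sum_{i,j}\mathsf E\,\big|\mathrm{Cov}(\omega^{s_i},\omega^{s_j}\mid J)\big|\le\frac2{\sqrt r}.\tag{15}$$

Let $T$ be the largest integer such that $\beta:=\cos(2\pi/q)^T\ge n^{-1/20}$. We have $\exp(-\theta^2)\le\cos\theta\le\exp(-\theta^2/2)$ for $0\le\theta\le2\pi/5$. Hence

$$T+1=\Omega(q^2\log n),\qquad T\le n^{1/20}\log n.$$

Start the walk at $0$. For $t\le T$, let $X_t$ be its position, and let $\mathbf J$ be the sequence of the first $t$ labels. Given $\mathbf J$, the steps are independent. The real part of $\omega^{s_i}$ is always at least $\cos(2\pi/q)$. So the numbers $m_i=\mathsf E(\omega^{X_{t,i}}\mid\mathbf J)$ satisfy $|m_i|\ge\beta$. Define

$$F_{\mathbf J}(x)=\frac1n\,\mathrm{Re}\sum_{i=1}^n\omega^{x_i}\frac{\overline{m_i}}{|m_i|}.$$

The conditional mean of $F_{\mathbf J}(X_t)$ is at least $\beta$.

For complex numbers of modulus at most $1$, we have $|\prod y_k-\prod z_k|\le\sum|y_k-z_k|$. So the modulus of the conditional covariance of $\omega^{X_{t,i}}$ and $\omega^{X_{t,j}}$ is at most the sum of the corresponding moduli for the $t$ steps. By (15), the expected conditional variance of $F_{\mathbf J}(X_t)$ is at most $2t/\sqrt r$.

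Let $B$ be the union of the sets $\{x:F_{\mathbf J}(x)\ge\beta/2\}$, over all label sequences of length at most $T$. By Chebyshev's inequality,

$$\mathrm{Prob}(X_t\notin B\text{ for some }t\le T)\le\frac{8T^2}{\beta^2\sqrt r}\le8n^{-1/20}\log^2n=o(1).$$

On the other hand, for uniform $x$, the value $F_{\mathbf J}(x)$ is an average of $n$ independent variables in $[-1,1]$ with mean $0$. By Hoeffding's inequality,

$$U(B)\le(T+1)\,3^{rT}\exp(-n\beta^2/8)=o(1),$$

since $rT=O(n^{11/20}\log n)$ and $n\beta^2\ge n^{9/10}$.

A stopping rule that produces $U$ stops outside $B$ with probability $1-o(1)$. It therefore makes more than $T$ steps with probability $1-o(1)$, and $\mathcal H\ge(T+1)/2$ for $n\ge n_0$. Finally, $\log\log|G|\le2\log n$. □

So for each fixed $\Delta\ge2$, among conjugation-invariant generating sets of diameter $\Delta$, the best step distribution has worst-case mixing time of order exactly $\log\log|G|$.

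Taking $Q$ as in Theorem 4.1, we also get abelian walks with $\mathcal H=\Omega(\widehat{\mathcal H}^2\log\log|G|)$ for every diameter $\Delta\ge2$. Thus in the bound $\mathcal H=O(\widehat{\mathcal H}^8\log\log|G|)$ the dependence on $|G|$ is best possible, and the exponent cannot be lowered below $2$.

## 5 Concluding remarks

We have not determined the best exponent in (7). We expect that $\mathcal H=O(\widehat{\mathcal H}^2\log\log|G|)$ for every conjugation-invariant walk. This would follow if the constant $256$ in Lemma 3.4 could be replaced by $4$. We have not optimized that constant, but we do not expect the present argument to reach $4$.

Conjugation invariance is used throughout. It gives the two-sided symmetry of the channel in Lemma 2.4, and it lets us regroup $k$ dependent pairs into a single pair in Lemma 3.4. Our results make no claim about other walks on non-abelian groups. It would be interesting to know whether their mixing time is also bounded by a polynomial in $\widehat{\mathcal H}$ and $\log\log|G|$.

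## References

[1] E. Arıkan, Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels, *IEEE Trans. Inform. Theory* **55** (2009), 3051–3073.

[2] F. Chen, L. Lovász and I. Pak, Lifting Markov chains to speed up mixing, *Proc. 31st Annual ACM Symposium on Theory of Computing* (1999), 275–281.

[3] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley (2006). (For the standard entropy inequalities used above.)

[4] P. Diaconis and L. Saloff-Coste, Comparison techniques for random walk on finite groups, *Ann. Probab.* **21** (1993), 2131–2156.

[5] W. T. Gowers, B. Green, F. Manners and T. Tao, On a conjecture of Marton, *Ann. of Math.* **201** (2025), 515–549.

[6] V. A. Kaimanovich and A. M. Vershik, Random walks on discrete groups: boundary and entropy, *Ann. Probab.* **11** (1983), 457–490.

[7] M. Larsen and P. H. Tiep, Uniform character bounds for finite classical groups, arXiv:2403.09046.

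[8] F. Münch and J. Salez, Mixing time and expansion of non-negatively curved Markov chains, *J. Éc. polytech. Math.* **10** (2023), 575–590.

[9] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms* (2012), 373–387.

[10] J. Salez, K. Tikhomirov and P. Youssef, Upgrading MLSI to LSI for reversible Markov chains, *J. Funct. Anal.* **285** (2023).

[11] K. Tikhomirov and P. Youssef, Regularized modified log-Sobolev inequalities, and comparison of Markov chains, arXiv:2206.12477.

[12] Z. Zhang and R. W. Yeung, On characterization of entropy function via information inequalities, *IEEE Trans. Inform. Theory* **44** (1998), 1440–1452.
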